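\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\val}{\mathit{val}}
\newcommand{\len}{\mathit{len}}
\newcommand{\ns}{\mathit{numstr}}
\newcommand{\ov}{\mathit{ov}}
\newcommand{\Lr}{L_{\mathit{reg}}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}

\begin{document}
\title{Undecidability of Strings, Length, and String-Number Conversion
with a Single Concatenation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ganesh and Berzish proved that satisfiability is undecidable for the
quantifier-free theory $T_{s,n}$ of strings, linear arithmetic over
length, and string-number conversion. We determine how much
concatenation this requires. Call a concatenation \emph{proper} if
both operands contain a variable. Without proper concatenations the
problem is known to be NP-complete.

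First, we prove that one proper concatenation $X\cdot Y$ makes it
undecidable, with no word equations and no regular constraints.
Second, such formulas express every recursively enumerable relation.
Third, we introduce the \emph{overlap} of a solution and show that the
existence of a solution of overlap at most a given $K$ is decidable,
for any number of concatenations and with regular constraints. Fourth,
we show that this is optimal. For one proper concatenation and
nondecreasing $g$, a sound and terminating solver can be complete for
solutions with $|X|\le g(|Y|)$ if and only if $g(n)=O(n)$. For any
fixed number of proper concatenations, with regular constraints, it
can be complete for a set of operand lengths closed under scaling if
and only if the overlap is bounded on that set.
\end{abstract}

\section{Introduction}

Programs join strings, measure them, and parse them as numbers. The
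theory $T_{s,n}$ models these operations by word equations, linear
arithmetic over lengths, and a conversion predicate $\ns$. Ganesh and
Berzish~\cite{GB} showed that its satisfiability problem is
undecidable. They observed that appending $y$ zeros to a numeral for
$x$ computes the \emph{power predicate} $\pi(p,x,y)\iff p=x\cdot2^y$,
and applied a theorem of B\"uchi and Senger~\cite{BS}.

Two ingredients of this result have since turned out to be
dispensable. Berzish et al.~\cite{B21} removed word equations, using
regular constraints instead. Gambhir~\cite{Gam} removed conversion by
proving that word equations with length constraints are undecidable;
another proof appears in~\cite{Ternary}. Concatenation is different.
Without it, the theory is decidable even with regular
constraints~\cite{DHM}, and is in NP without them~\cite{CMS}.

Concatenation with a constant is harmless here, just as multiplication
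by a constant is harmless in linear arithmetic. We therefore count
only \emph{proper} concatenations, in which both operands contain a
variable. The undecidability proofs above use many of them, and the
two decidability results allow none. This paper closes that gap.

\subsection{Problem Statement}

We address three questions.
\begin{enumerate}
\item How many proper concatenations does undecidability require?
\item Does expressive power grow with the number of proper
  concatenations?
\item Under which restrictions on the lengths of the operands can a
  solver be both complete and terminating?
\end{enumerate}

\subsection{Contributions in Detail}

\begin{enumerate}
\item Satisfiability is undecidable for conjunctions of linear
  constraints and $\ns$ atoms with a single proper concatenation. All
  other concatenations prepend the digit $\one$ to a variable. The
  number one is optimal. (Section~\ref{sec:undec})

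\item These conjunctions express every recursively enumerable (r.e.)
  relation on strings and numbers. Likewise, linear arithmetic with
  $2^x$ expresses every r.e.\ relation on numbers once we allow a
  single occurrence of $\pi$, of divisibility, or of the predicate
  ``is a perfect square''. (Section~\ref{sec:expr})

\item It is decidable whether a formula with regular constraints and
  any number of concatenations has a solution of overlap at most a
  given $K$. For one concatenation $X\cdot Y$ with $Y$ nonempty, the
  overlap is $\lceil |X|/|Y|\rceil+1$. This extends the decidability
  theorem of~\cite{DHM}, though not its complexity bound.
  (Section~\ref{sec:dec})

\item Bounded overlap is the exact boundary in two settings. For one
  proper concatenation, every nondecreasing bound $|X|\le g(|Y|)$ that
  is not $O(|Y|)$ leaves the problem undecidable. For any fixed number
  of proper concatenations, with regular constraints, so does every
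  set of operand lengths that is closed under scaling and has
  unbounded overlap. (Section~\ref{sec:opt})
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rel} reviews
related work, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Languages $L$ and $\Lr$}

The language $L$ of $T_{s,n}$ has two sorts, interpreted as
$\{\zero,\one\}^*$ and $\N=\{0,1,\dots\}$. String terms are built from
variables and constants by binary concatenation. Numeric terms are
sums of variables, constants, and lengths $\len(t)$. The atoms are
word equations $s=t$, linear equations and inequalities, and
$\ns(i,t)$. The language $\Lr$ also has atoms $t\in R$, where $R$ is a
regular language. A \emph{formula} is a Boolean combination of atoms,
and a \emph{solution} is an assignment that makes it true.

We write $|w|$ for the length of $w$, and $\val(w)$ for its value as a
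binary numeral, with $\val(\epsilon)=0$. The atom $\ns(i,w)$ holds
when $w\ne\epsilon$ and $\val(w)=i$. Leading zeros are allowed. Thus
\begin{equation}\label{eq:val}
 \val(s\cdot t)=\val(s)\cdot 2^{|t|}+\val(t).
\end{equation}

\subsection{Proper Concatenations, Profiles, and Overlap}

An occurrence of a subterm $s\cdot t$ is a \emph{proper concatenation}
if both $s$ and $t$ contain a variable. Let
$s_1\cdot t_1,\dots,s_r\cdot t_r$ be the proper concatenations of a
formula. The \emph{profile} of an assignment is the tuple
\[
 \sigma=(m_1,n_1,\dots,m_r,n_r),\qquad m_i=|s_i|,\quad n_i=|t_i|.
\]
Number the positions of a string from the right, starting at $0$. The
$i$th concatenation then moves the digit in position $p<m_i$ to
position $p+n_i$.

\begin{definition}
The graph $G(\sigma)$ has vertex set $\N$ and an edge $\{p,p+n_i\}$
for every $i$ and every $p<m_i$. The \textbf{overlap} $\ov(\sigma)$ is
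the largest number of vertices in a connected component of
$G(\sigma)$. The overlap of a solution is that of its profile.
\end{definition}

For $r=1$ we have $\ov(m,n)=\lceil m/n\rceil+1$ if $n\ge1$, and
$\ov(m,0)=1$. For any $r$, if all $n_i$ equal some $n$ and all
$m_i\le Cn$ for an integer $C$, then the overlap is at most $C+1$.

\subsection{Standard Definitions}

A formula \emph{expresses} a relation if that relation is the
projection of its set of solutions onto designated variables.

An \emph{exponential system} is a conjunction, over $\N$, of linear
equations and inequalities with integer coefficients and of equations
$p=2^e$. We freely use terms such as $2^{a+c}-2^a$ in these systems,
since fresh variables can name their subterms.

Write the numbers of a tuple in binary on parallel \emph{tracks},
least significant digit first, padded with zeros to any common length.
A relation is \emph{automatic} if the resulting language is regular.
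Linear constraints and congruences modulo constants are automatic, and
automatic relations are closed under Boolean operations. All of these
constructions are effective~\cite{BHMV}.

\section{Result 1: Undecidability with One Proper Concatenation}
\label{sec:undec}

\subsection{Known Results on Arithmetic}

We use two published theorems.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich~\cite{Mat}]
\label{thm:dprm}
Every r.e.\ subset of $\N^k$ is a projection of the set of solutions
over $\N$ of a polynomial equation with integer coefficients.
\end{theorem}

\begin{theorem}[Chistikov, Mansutti, Starchak~\cite{CMS}]\label{thm:cms}
Satisfiability of existential formulas over
$\langle\N,0,1,+,2^x,\le\rangle$ is in NP.
\end{theorem}

The second theorem settles the case of no proper concatenation.

\begin{corollary}\label{cor:zero}
Satisfiability of $L$-formulas without proper concatenations is
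NP-complete.
\end{corollary}

\begin{proof}
Every string term is constant or has the form $uXv$ with constant $u$
and $v$. Represent $X$ by numbers $x,\ell$ with $x<2^\ell$.
By~\eqref{eq:val}, the length and value of $uXv$ are linear in $x$,
$\ell$ and $2^\ell$. Two strings are equal exactly when their lengths
and values agree, so Theorem~\ref{thm:cms} applies. Linear arithmetic
alone is NP-hard.\qed
\end{proof}

We also need a variant of Julia Robinson's divisibility lemma, on
which the argument of B\"uchi and Senger~\cite{BS} rests.

\begin{lemma}\label{lem:sq}
For $x,y\in\N$, we have $y=x^2$ if and only if there is a $k\in\N$
with
\[
 x<2^k,\qquad y<2^k,\qquad 2^{2k}+x \;\mid\; 2^{4k}-y.
\]
\end{lemma}

\begin{proof}
Modulo $2^{2k}+x$ we have $2^{4k}-y\equiv x^2-y$. Under the two
bounds, both $x^2$ and $y$ lie in $[0,2^{2k})$, so the divisibility
holds exactly when they are equal. The bounds hold for all large
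$k$.\qed
\end{proof}

\subsection{Proof Idea}

Lemma~\ref{lem:sq} turns a Diophantine equation into an exponential
system with many divisibilities. One concatenation can check one
divisibility by $2^n-1$. It therefore suffices to merge two
divisibilities into one of this form.

The obvious first step is to bring them to a common modulus, but that
requires multiplication. We avoid the difficulty by replacing
$a\mid b$ with $2^a-1\mid 2^b-1$. Products of such numbers expand into
four powers of two, so exponential systems can compute them. A second
exponentiation then merges the two divisibilities by the common
modulus.

\subsection{The Undecidability Theorem}

\begin{lemma}[Two divisibilities in one]\label{lem:merge}
Let $a,b,c,d\ge1$ and $h\ge0$, and put
\begin{align*}
 n&=2^h(2^a-1)(2^c-1),\\
 u&=2^h(2^b-1)(2^c-1),\\
 v&=2^h(2^a-1)(2^d-1).
\end{align*}
Then $a\mid b$ and $c\mid d$ both hold if and only if
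\begin{equation}\label{eq:div}
 2^n-1\;\mid\;2^u+2^v-2.
\end{equation}
\end{lemma}

\begin{proof}
Modulo $2^n-1$, the right side of~\eqref{eq:div} is congruent to
$2^{u\bmod n}+2^{v\bmod n}-2$. This number lies between $0$ and
$2^n-2$, and is zero exactly when both remainders vanish.
Hence~\eqref{eq:div} is equivalent to $n\mid u$ and $n\mid v$.

After cancelling common factors, these conditions read
$2^a-1\mid2^b-1$ and $2^c-1\mid2^d-1$. Finally,
$2^b-1\equiv2^{b\bmod a}-1\pmod{2^a-1}$, so $2^a-1\mid 2^b-1$ is
equivalent to $a\mid b$. The same holds for $c$ and $d$.\qed
\end{proof}

\begin{lemma}[Normal form]\label{lem:nf}
For every r.e.\ set $Q\subseteq\N^k$ there is an exponential system
$\theta$, implying $n,u,v\ge1$, whose conjunction with~\eqref{eq:div}
expresses $Q$. Moreover, if a solution of this conjunction witnesses
$\bar x\in Q$ with the values $(n,u,v)$, then another does so with
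$(2n,2u,2v)$.
\end{lemma}

\begin{proof}
Take a polynomial equation for $Q$ from Theorem~\ref{thm:dprm}. By
naming subterms and using $(x+y)^2=x^2+2xy+y^2$, rewrite it as a
conjunction of linear equations and equations $y=x^2$.
Lemma~\ref{lem:sq} turns this into an exponential system together with
a list of divisibilities. The system forces both sides of each
divisibility to be positive. By adding copies of $1\mid1$, we may
assume that the list has at least two entries.

Take two entries $a\mid b$ and $c\mid d$, and fresh variables
$h,n,u,v$. Add to the system the equation
\[
 n=2^{h+a+c}-2^{h+a}-2^{h+c}+2^h
\]
and the analogous expansions of $u$ and $v$. By
Lemma~\ref{lem:merge}, we may replace the two entries
by~\eqref{eq:div}, whose sides are again positive. Repeat until one
entry remains. The variable $h$ of the last step is otherwise
unconstrained, and increasing it by one doubles $n$, $u$ and $v$.\qed
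\end{proof}

\begin{theorem}\label{thm:one}
Every r.e.\ set $Q\subseteq\N^k$ is expressed by a conjunction
$\varphi_Q$ of linear constraints and $\ns$ atoms with exactly one
proper concatenation $X\cdot Y$. Every other concatenation in
$\varphi_Q$ has the form $\one\cdot S$ for a variable $S$. In
particular, satisfiability of such conjunctions is undecidable.
\end{theorem}

\begin{proof}
Extend the system $\theta$ of Lemma~\ref{lem:nf} by $z=2^u+2^v-2$.
Replace each of its equations $p=2^e$ by
\[
 \len(S)=e+1\;\wedge\;\ns(0,S)\;\wedge\;\ns(2p,\one\cdot S),
\]
with $S$ fresh. These atoms say that $S=\zero^{e+1}$ and $2p=2^{e+1}$.
Obtain $\varphi_Q$ by adding, for fresh $q,X,Y$, the conjuncts
\begin{equation}\label{eq:shift}
\begin{gathered}
 \len(X)=u+v\;\wedge\;\len(Y)=n\\
 {}\wedge\;\ns(q,X)\;\wedge\;\ns(0,Y)\;\wedge\;\ns(q+z,X\cdot Y).
\end{gathered}
\end{equation}
By~\eqref{eq:val}, these imply $q\cdot2^n=q+z$, and
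hence~\eqref{eq:div}.

Conversely, suppose that~\eqref{eq:div} holds. Put $q=z/(2^n-1)$. Then
$q\le z<2^{u+v}$, so $q$ has a numeral $X$ of length $u+v$. Together
with $Y=\zero^n$, it satisfies~\eqref{eq:shift}. Thus $\varphi_Q$
expresses $Q$. For the last assertion, fix an undecidable r.e.\ set
$Q\subseteq\N$ and substitute numbers for the designated variable.\qed
\end{proof}

\subsection{Discussion}

The proof uses one fixed formula with one numeric parameter. That
formula has no word equations, regular constraints, negations or
disjunctions. Hence no restriction on the shape of word equations,
such as acyclicity, restores decidability while $\len$, $\ns$ and
linear arithmetic remain freely available.

\section{Result 2: Expressibility}\label{sec:expr}

The hierarchy given by the number of proper concatenations has exactly
two levels.

\begin{theorem}
Every r.e.\ relation on strings and numbers, and in particular every
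relation expressed by an $\Lr$-formula, is expressed by a conjunction
of the kind in Theorem~\ref{thm:one}. No $L$-formula without proper
concatenations expresses the relation $Z=X\cdot Y$.
\end{theorem}

\begin{proof}
The map $S\mapsto\val(\one\cdot S)$ is computable and injective. Apply
it to the string arguments of the relation to obtain an r.e.\ set $Q$
of tuples of numbers. Then conjoin $\varphi_Q$ with an atom
$\ns(x_j,\one\cdot S_j)$ for each string argument $S_j$.

A formula for $Z=X\cdot Y$ without proper concatenations could be
substituted into $\varphi_Q$. Corollary~\ref{cor:zero} would then
decide every r.e.\ set.\qed
\end{proof}

The normal form also sharpens the theorem of B\"uchi and Senger, and
shows how little can be added to Theorem~\ref{thm:cms}.

\begin{theorem}\label{thm:arith}
Every r.e.\ set $Q\subseteq\N^k$ is expressed by an exponential system
together with a single further atom, of any one of these kinds:
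\begin{enumerate}
\item $\pi(p,q,n)$;
\item $2^n-1\mid z$;
\item ``$w$ is a perfect square''.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:nf}, with $z=2^u+2^v-2$. This gives the second kind
directly, and the first kind through $\pi(q+z,q,n)$.

For the third, put $D=2^n-1$ and $A=2^{2(u+v)}$, so that $z^2<A$. The
number $F=A^2D^2+2Az$ is an integer combination of powers of two whose
exponents are linear in $n,u,v$. We may therefore add $F\le w<F+A$ to
the system. Every perfect square $w\ge F$ has the form $(AD+q)^2$ with
$q\in\N$, and
\[
 (AD+q)^2-F=2A(Dq-z)+q^2.
\]
If $Dq>z$, this difference is at least $2A$. If $Dq\le z$, then
$q^2\le z^2<A$, so the difference is negative when $Dq<z$ and lies in
$[0,A)$ when $Dq=z$. Thus $[F,F+A)$ contains a perfect square exactly
when $D\mid z$.\qed
\end{proof}

By contrast, any number of constraints $2^n\mid z$ can be added to
exponential systems without leaving NP~\cite{CMS}.

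\section{Result 3: Decidability for Bounded Overlap}\label{sec:dec}

\subsection{Proof Idea}

Bounded overlap lets us cut all numerals into boundedly many blocks,
so that each concatenation moves whole blocks. A finite automaton can
then read linked blocks in parallel. It cannot check that the length
of a block equals a number written in binary on one of the tracks.

We remove these conditions one at a time, starting with the longest
block. All the lengths in question have numerals much shorter than
that block. Its upper part can therefore be pumped without changing
any of them.

\subsection{Block Systems}

A \emph{block system} consists of the following data:
\begin{itemize}
\item a finite set $V$ of tracks, a number $N$ of blocks, and a
  partition of $\{0,\dots,N-1\}$ into \emph{classes};
\item a regular language $\mathcal A$ over the alphabet
  $\{0,\dots,N-1\}\times\{0,1\}^V$;
\item finitely many \emph{copy constraints} $(x,j,x',j')$, where
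  $x,x'\in V$ and $j,j'$ lie in the same class;
\item a set $T$ of \emph{tied} classes, with a track $\tau_\kappa$ for
  each $\kappa\in T$.
\end{itemize}
Consider a word $W=W_0\cdots W_{N-1}$ in which all letters of the
block $W_j$ have first component $j$. We identify each track with the
number it spells along $W$, least significant digit first. The word is
a \emph{solution} if:
\begin{enumerate}
\item $W\in\mathcal A$, and blocks in the same class have the same
  length;
\item for each copy constraint $(x,j,x',j')$, track $x$ of $W_j$
  equals track $x'$ of $W_{j'}$;
\item for each $\kappa\in T$, the blocks of $\kappa$ have length
  $\tau_\kappa$.
\end{enumerate}

\begin{lemma}\label{lem:block}
It is decidable whether a block system has a solution.
\end{lemma}

\begin{proof}
Fix a finite automaton for $\mathcal A$. A \emph{column} of a class
$\kappa$ is a tuple of letters, one with first component $j$ for each
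$j\in\kappa$, that obeys the copy constraints within $\kappa$. The
blocks of $\kappa$ in a solution form a sequence of columns. Columns
label the transitions of the product of $|\kappa|$ copies of the
automaton. We argue by induction on $|T|$.

If $T=\emptyset$, try all choices of states at the block boundaries,
the first initial and the last final. For each class, check
reachability between the corresponding tuples of states in the product
automaton.

Now let $T\ne\emptyset$. For each $\kappa\in T$ we construct a system
$\mathcal B_\kappa$ with tied classes $T\setminus\{\kappa\}$. We show
that the given system is solvable if and only if some
$\mathcal B_\kappa$ is.

\smallskip\noindent\textbf{The system $\mathcal B_\kappa$.}
Call a column of $\kappa$ \emph{quiet} if all its letters are zero on
all tracks $\tau_\mu$ with $\mu\in T$. Let $M$ be the Boolean
adjacency matrix of the product automaton restricted to quiet columns.
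Compute $H,\delta\ge1$ with $M^{H+\delta}=M^H$. Let $\lambda(e)$ be
the least $\lambda\in\N$ with $e<2^\lambda$, and compute $e_0$ such
that $e-\lambda(e)\ge H$ for all $e\ge e_0$.

Let $j$ be the least member of $\kappa$, and write $e=\tau_\kappa$. To
obtain $\mathcal B_\kappa$, untie $\kappa$ and restrict $\mathcal A$
to the words in which $\tau_\mu\le e$ for all $\mu\in T$ and one of
the following holds:
\begin{enumerate}
\item[(a)] $e<e_0$ and $|W_j|=e$;
\item[(b)] $e\ge e_0$, $|W_j|\ge H$, $|W_j|\equiv e\pmod\delta$, and
  the track $\tau_\kappa$ is zero on the last $H$ letters of $W_j$ and
  on all later blocks.
\end{enumerate}
These conditions are regular.

\smallskip\noindent\textbf{From the given system to $\mathcal B_\kappa$.}
Given a solution, choose $\kappa\in T$ with $e=\tau_\kappa$ maximal.
If $e<e_0$, then (a) holds. Otherwise the last $H$ letters of $W_j$
occupy positions of $W$ that are at least $e-H\ge\lambda(e)$, so (b)
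holds.

\smallskip\noindent\textbf{From $\mathcal B_\kappa$ to the given system.}
Let $W$ solve $\mathcal B_\kappa$. In case (a) it already solves the
given system. In case (b), let $b$ be the position at which $W_j$
starts, and put $\ell=|W_j|$ and $o=\max(0,\lambda(e)-b)$.
Condition~(b) gives $\ell\ge H$ and $\lambda(e)\le b+\ell-H$.
Therefore
\[
 \ell-o\ge H,\qquad e-o\ge e-\lambda(e)\ge H,\qquad
 \ell-o\equiv e-o\pmod\delta,
\]
and so $M^{\ell-o}=M^{e-o}$.

Every $\tau_\mu$ with $\mu\in T$ is at most $e$, so its track is zero
from position $b+o$ onward. Since $W_j$ is the first block of
$\kappa$, the last $\ell-o$ columns of $\kappa$ are quiet. Fix an
accepting run of the automaton for $\mathcal A$ on $W$. We can replace
these columns by $e-o$ quiet columns that connect the same two tuples
of states.

The new word lies in $\mathcal A$ and obeys the copy constraints. It
agrees with $W$ below position $b+o$, and its tracks $\tau_\mu$ are
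still zero from there on. So no $\tau_\mu$ has changed. The blocks of
$\kappa$ now have length $e$, and all other blocks keep their lengths.
The new word solves the given system.\qed
\end{proof}

\subsection{The Decidability Theorem}

\begin{theorem}\label{thm:dec}
Given an $\Lr$-formula and a number $K$, it is decidable whether the
formula has a solution of overlap at most $K$.
\end{theorem}

\begin{proof}
We reduce the question to finitely many block systems.

\smallskip\noindent\textbf{From strings to numbers.}
Evaluate variable-free string terms and name the string subterms by
fresh variables. The formula becomes
$\psi\wedge\bigwedge_{i=1}^r Z_i=X_i\cdot Y_i$, where $\psi$ has no
proper concatenations and applies $\len$, $\ns$ and regular
constraints only to variables. Profiles are unchanged. Let $d$ be the
number of string variables.

Represent each string variable $X$ by three numbers $v_X,\ell_X,P_X$,
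standing for $\val(X)$, $|X|$ and $2^{|X|}$. As in
Corollary~\ref{cor:zero}, all atoms of $\psi$ other than regular
constraints become Boolean combinations of linear constraints. An atom
$X\in R$ says that the numeral of $P_X+v_X$ without leading zeros lies
in $\one R$, which is an automatic condition.

Introduce numbers $w_1,\dots,w_r$. Let $\Phi$ be the conjunction of
the translation of $\psi$ with all the constraints
\[
 v_X<P_X,\qquad v_{Z_i}=w_i+v_{Y_i},\qquad
 \ell_{Z_i}=\ell_{X_i}+\ell_{Y_i}.
\]
Then $\Phi$ is automatic, and solutions of the formula correspond to
solutions of
\begin{equation}\label{eq:arith}
 \Phi\;\wedge\;\bigwedge_X P_X=2^{\ell_X}\;\wedge\;
 \bigwedge_i w_i=v_{X_i}\cdot2^{\ell_{Y_i}}.
\end{equation}

\smallskip\noindent\textbf{Patterns.}
A \emph{pattern} consists of a number $N\le K(d+1)$ and an index
$\beta(X)\in\{0,\dots,N-1\}$ for each string variable $X$. We require
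that $\beta(Z_i)=\beta(X_i)+\beta(Y_i)$, and that the profile
$\sigma_\beta=(\beta(X_i),\beta(Y_i))_{i\le r}$ has overlap at most
$K$. There are finitely many patterns.

Each pattern defines a block system with $N$ blocks. Its classes are
the components of $G(\sigma_\beta)$ on $\{0,\dots,N-1\}$. We write
$[j]$ for the class of $j$. Its tracks are the variables
of~\eqref{eq:arith} and a fresh $\tau_\kappa$ for each class, and all
classes are tied. Its language requires that:
\begin{itemize}
\item all blocks are nonempty and $\Phi$ holds;
\item $\ell_X=\sum_{j<\beta(X)}\tau_{[j]}$, and the track $P_X$ has a
  single $1$, at the start of block $\beta(X)$;
\item $w_i$ is zero outside the blocks $\beta(Y_i),\dots,\beta(Z_i)-1$.
\end{itemize}
Its copy constraints are $(v_{X_i},j,w_i,j+\beta(Y_i))$ for all $i$
and all $j<\beta(X_i)$.

\smallskip\noindent\textbf{Soundness.}
In a solution of this system, let $b_j$ be the position at which block
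$j$ starts. The ties give $\ell_X=b_{\beta(X)}$, and hence
$P_X=2^{\ell_X}$. Blocks in one class have equal lengths, so induction
on $j$ gives
\begin{equation}\label{eq:translate}
 b_{j+\beta(Y_i)}=b_j+\ell_{Y_i}\qquad(0\le j\le\beta(X_i)).
\end{equation}
As $v_{X_i}<P_{X_i}$, the track $v_{X_i}$ is zero from block
$\beta(X_i)$ onward. The copy constraints now give
$w_i=v_{X_i}2^{\ell_{Y_i}}$, so~\eqref{eq:arith} holds.

Let $\sigma$ be the profile of this solution.
By~\eqref{eq:translate}, every edge of $G(\sigma)$ joins positions at
the same offset in blocks of one class. Classes have at most $K$
members, so $\ov(\sigma)\le K$.

\smallskip\noindent\textbf{Completeness.}
Take a solution of~\eqref{eq:arith} whose profile
$\sigma=(m_i,n_i)_{i\le r}$ has overlap at most $K$. Let $C$ be the
union of the components of $G(\sigma)$ that contain $0$ or some
$\ell_X$. List $C$ as $0=b_0<\dots<b_{N-1}$, so that $N\le K(d+1)$.
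Define $\beta$ by $b_{\beta(X)}=\ell_X$.

For $0\le p\le m_i$ we have $p\in C$ if and only if $p+n_i\in C$.
Indeed, the two are adjacent when $p<m_i$, and they equal $\ell_{X_i}$
and $\ell_{Z_i}$ when $p=m_i$. So adding $n_i$ is an increasing
bijection from $C\cap[0,m_i]$ onto $C\cap[n_i,n_i+m_i]$. This
proves~\eqref{eq:translate}.

It follows that $\beta(Z_i)=\beta(X_i)+\beta(Y_i)$, and that the
injection $j\mapsto b_j$ sends edges of $G(\sigma_\beta)$ to edges of
$G(\sigma)$. Thus $\beta$ is a pattern. Choose $b_N>b_{N-1}$ such that
all numbers in the solution are below $2^{b_N}$, and cut their
numerals at $b_0,\dots,b_N$. By~\eqref{eq:translate}, blocks in one
class have the same length and the copy constraints hold. Setting each
$\tau_\kappa$ to that length yields a solution of the block system.

Lemma~\ref{lem:block} now decides the question.\qed
\end{proof}

\section{Result 4: Optimality of Bounded Overlap}\label{sec:opt}

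A solver for an undecidable theory may still promise to find all
solutions of a certain shape. The next definition describes the
promises that can be kept.

\begin{definition}
A set $\mathcal S\subseteq\N^{2r}$ is \textbf{searchable} for a
language if there is a terminating algorithm, taking formulas of that
language with $r$ proper concatenations, that accepts every formula
having a solution with profile in $\mathcal S$ and rejects every
unsatisfiable formula.
\end{definition}

If $\mathcal S$ is defined by linear constraints, these can be added
to the input. Searchability then just means that the existence of a
solution with profile in $\mathcal S$ is decidable.

\subsection{One Proper Concatenation}

\begin{theorem}\label{thm:g}
Let $g:\N\to\N$ be nondecreasing. The set $\{(m,n):m\le g(n)\}$ is
searchable for $L$ if and only if $g(n)=O(n)$. The same holds for
$\Lr$.
\end{theorem}

\begin{proof}
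If $g(n)\le Cn$ for an integer $C$ and all $n\ge1$, apply
Theorem~\ref{thm:dec} with $K=C+1$.

Otherwise, fix an undecidable r.e.\ set $Q\subseteq\N$. If
$x\notin Q$, then $\varphi_Q(x)$ is unsatisfiable. If $x\in Q$, then
Lemma~\ref{lem:nf} and~\eqref{eq:shift} give $m_0,n_0\ge1$ such that
$\varphi_Q(x)$ has a solution with profile $(2^hm_0,2^hn_0)$ for every
$h$. Since $g(n)/n$ is unbounded, there is an $n_1\ge n_0$ with
$g(n_1)\ge2n_1m_0/n_0$. Choose $h$ with $n_1\le2^hn_0<2n_1$. Then
\[
 2^hm_0<2n_1m_0/n_0\le g(n_1)\le g(2^hn_0).
\]
An algorithm witnessing searchability would therefore decide $Q$.\qed
\end{proof}

For example, the restriction $|X|\le1000\,|Y|$ makes the problem
decidable, while $|X|\le|Y|\log\log|Y|$ does not.

With two proper concatenations, even the bounds $m_i\le n_i$ leave $L$
undecidable. To see this, replace the equation $q2^n=q+z$ checked
by~\eqref{eq:shift} with $q2^{n+e}=(q+z)2^e$. Each side is the value
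of a numeral followed by zeros, and $e$ may be as large as we wish.
So the concatenations have to be controlled jointly, as overlap does.

\subsection{Any Number of Proper Concatenations}

\begin{theorem}\label{thm:dich}
Let $\mathcal S\subseteq\N^{2r}$ be closed under multiplication by
positive integers. Then $\mathcal S$ is searchable for $\Lr$ if and
only if $\ov$ is bounded on $\mathcal S$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:dec}. For the other, suppose that
$\ov$ is unbounded on $\mathcal S$. We pass the configurations of a
machine along a path in $G(\sigma)$.

Fix a deterministic one-tape Turing machine with an undecidable
halting problem that never repeats a configuration. A step counter
ensures the latter property. Write configurations as words over an
alphabet $\Delta$, padded with blanks. Write $c\vdash c'$ if
$|c|=|c'|$ and $c'$ is the successor of $c$. A finite automaton
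reading $c$ and $c'$ in parallel can check this relation.

A \emph{message} is a word ${\uparrow}c\#$ or ${\downarrow}c\#$, where
$c$ is a configuration and ${\uparrow},{\downarrow},\#\notin\Delta$.
Identify all these symbols with distinct numbers in
$\{1,\dots,2^k-1\}$ for a suitable $k$. Put $D=2rk$ and $B=2^D$.

\smallskip\noindent\textbf{The formula.}
Given an input of the machine, require for $i=1,\dots,r$ that $D$
divides $\len(Y_i)$ and that
\[
 \ns(x_i,\zero\cdot X_i)\;\wedge\;\ns(y_i,\zero\cdot Y_i)\;\wedge\;
 \ns(w_i+y_i,\zero\cdot(X_i\cdot Y_i)).
\]
These are the only proper concatenations. They force the base-$B$
digits of $w_i$ to be those of $x_i$, shifted by $|Y_i|/D$ places.
Call the $2r$ numbers $x_i,w_i$ \emph{ports}, and call $x_i$ and $w_i$
\emph{partners}.

By regular constraints on binary numerals of the ports, require all
their base-$B$ digits to be below $2^k$. Each base-$B$ digit of
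\[
 z=\sum_{i=1}^r\bigl(2^{(2i-2)k}x_i+2^{(2i-1)k}w_i\bigr)
\]
then lists the corresponding digits of all ports. A regular constraint
on a binary numeral of $z$ can therefore impose any automatic
condition on the ports.

Read each port as a word of base-$B$ digits, least significant first.
An occurrence of a message is \emph{outgoing} if it starts with
$\uparrow$ and lies on some $x_i$, or starts with $\downarrow$ and
lies on some $w_i$. Otherwise it is \emph{incoming}. We impose two
conditions.
\begin{enumerate}
\item[(a)] Some outgoing message contains the initial configuration.
\item[(b)] Whenever an incoming message contains a non-halting
  configuration $c$, some port carries, in the same digit positions,
  an outgoing message containing a configuration $c'$ with
  $c\vdash c'$.
\end{enumerate}
Messages on one port cannot overlap, so a finite automaton can check
both conditions.

\smallskip\noindent\textbf{If the formula is satisfiable, the machine halts.}
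All digits of a message are nonzero. So each outgoing message on a
port also occurs on its partner, where it is incoming. If the machine
did not halt, then (a) and (b) would show by induction that all
configurations of its run can be written with one fixed length. Some
configuration would repeat, which is impossible.

\smallskip\noindent\textbf{If the machine halts, there is a solution with profile in $\mathcal S$.}
Let $c_0\vdash\dots\vdash c_h$ be the run, padded to a common length
$\ell-2$. The graphs $G(\sigma)$ have degree at most $2r$, and their
components are arbitrarily large for $\sigma\in\mathcal S$. Hence, for
some $\sigma=(m_i,n_i)_{i\le r}$ in $\mathcal S$, the graph
$G(\sigma)$ contains a simple path $p_0,\dots,p_{h+1}$.

Let \emph{slot} $p$ consist of the base-$B$ positions
$p\ell,\dots,p\ell+\ell-1$. For each $j\le h$, choose $i$ and $p<m_i$
with $\{p_j,p_{j+1}\}=\{p,p+n_i\}$. Into slot $p$ of $x_i$ write
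${\uparrow}c_j\#$ if $p=p_j$, and ${\downarrow}c_j\#$ otherwise.
Different edges use different pairs $(i,p)$, so no slot of a port is
written twice. Set all other digits of the $x_i$ to zero.

Let $X_i$ be the binary numeral of $x_i$ of length $\ell Dm_i$, and
let $Y_i=\zero^{\ell Dn_i}$. Then $c_j$ occurs in an outgoing message
in slot $p_j$ and in an incoming message in slot $p_{j+1}$. There are
no other messages, so (a) and (b) hold. The profile of this solution
is $\ell D\sigma\in\mathcal S$.

Thus searchability of $\mathcal S$ would decide the halting
problem.\qed
\end{proof}

In particular, Theorem~\ref{thm:dich} classifies every restriction of
$\Lr$ by a fixed Boolean combination of homogeneous linear equations
and inequalities on the operand lengths.

\section{Related Work}\label{sec:rel}

\subsection{Theoretical Results}

The encoding of $\pi$ by appending zeros is due to Ganesh and
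Berzish~\cite{GB}; see also Day et al.~\cite{Day}. Undecidability of
arithmetic with $\pi$ goes back to B\"uchi and Senger~\cite{BS}, and
Pheidas~\cite{Ph} proved a closely related theorem.
Rybalov~\cite{Ryb} recently gave a proof over the positive integers,
motivated by power circuits. The equivalence of $a\mid b$ and
$2^a-1\mid2^b-1$ is classical and is standard in such arguments. These
proofs spend nonlinear atoms on each multiplication they simulate.
What we add is Lemma~\ref{lem:merge}, which leaves one such atom in
total besides the exponentials.

Existential linear arithmetic is decidable with arbitrarily many
divisibilities, by Bel'tyukov and Lipshitz~\cite{Bel,Lip}. Linear
arithmetic with $2^x$ is decidable by Sem\"enov~\cite{Sem}.
Theorem~\ref{thm:arith} shows that one divisibility already makes the
existential fragment of the latter undecidable.

The results of~\cite{B21,Gam,Ternary} strengthen~\cite{GB} in other
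directions. In particular, \cite{Gam,Ternary} need no conversion but
rely on word equations with repeated variables. Our lower bounds use
conversion and no word equations.

The closest predecessor of Theorem~\ref{thm:dec} is the EXPSPACE
procedure of Draghici, Haase and Manea~\cite{DHM} for regular
constraints, length and conversion without concatenation. The idea of
pumping automata to match lengths with numerals appears there, and
treating the largest exponent first goes back to
Sem\"enov~\cite{Sem}. Cutting strings at the images of their
boundaries is a familiar device for word equations. The comparison of
consecutive configurations through a shift in Theorem~\ref{thm:dich}
follows the usual proof for Post's correspondence problem.

\subsection{String Solvers}

Practical procedures for conversion include those of Abdulla et
al.~\cite{Abd} and Havlena et al.~\cite{Hav}. Wu et al.~\cite{Wu}
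decide constraints with conversion when variables range over flat
regular languages, which restricts the contents of strings. Bounded
overlap restricts only their relative lengths. Running the procedure
of Theorem~\ref{thm:dec} for $K=1,2,\dots$ eventually recognizes every
satisfiable formula, and each round covers strings of unbounded length
and arbitrary content.

\section{Conclusions and Future Work}\label{sec:concl}

Satisfiability for $T_{s,n}$ passes from NP-complete to undecidable at
the first proper concatenation, and further ones add no expressive
power. Decidability returns when the overlap is bounded. This
condition is also necessary for nondecreasing bounds on one
concatenation and, with regular constraints, for all restrictions on
profiles that are closed under scaling.

Three questions remain open. First, we have not determined the
complexity of the problem in Theorem~\ref{thm:dec}. Second, the lower
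bound in Theorem~\ref{thm:dich} uses regular constraints, and we do
not know whether it holds for $L$. Third, we do not know whether
boundedness of the overlap is decidable for a set of profiles given by
homogeneous linear inequalities.

\end{document}
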